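# Subtree Perfect Refinements of Choice Functions: Interval Orders, Information Structures, and Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huntley and Troffaes characterized the choice functions whose full set of optimal strategies is subtree perfect. We solve the more general problem of characterizing the choice functions from whose optimal strategies a subtree perfect selection can be made. Trees are finite and states are independent of acts, but the possibility space and the observable events are arbitrary. The selection, which we call a refinement, is an extensive form operator and may depend on the shape of the tree. Under Sen's property α, a refinement exists exactly when the choice function contains one given by interval orders obeying a one-sided sure-thing principle. These orders can be taken linear if the observable events are nested. Otherwise, a single choice function with integer rewards can force every finite interval order to appear. For translation invariant choice functions on real gambles, two of the conditions for backward induction guarantee a refinement. Without translation invariance, existence is NP-complete, even with two states and even when backward induction works.

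## 1. Introduction

A method for solving decision trees is *subtree perfect* if what it prescribes in a subtree is what it would prescribe were that subtree the whole problem. Huntley and Troffaes [9] introduced the term by analogy with Selten's subgame perfectness [15]. They studied the operator $\operatorname{norm}_{\rm opt}$, which returns all strategies whose gambles are optimal under a choice function $\operatorname{opt}$. Their subtree perfectness theorem, for finite possibility spaces, says that this operator is subtree perfect exactly when $\operatorname{opt}$ satisfies a conditioning, an intersection, and a mixture property. Together these amount to total preorders obeying a strict sure-thing principle.

Few choice functions pass this test [10]. But a subject needs only one optimal strategy in each tree, so we may ask whether she can pick it in a subtree perfect way. Point-wise dominance on a finite space fails the test. Even so, maximizing the sum of the rewards is subtree perfect and never yields a dominated strategy.

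Sometimes no such remedy exists. Write a gamble on two states as a pair of rewards, and suppose that the only dominances are
$$(a,1)\succ(b,2),\quad (a,2)\succ(b,1),\quad (b,3)\succ(a,4),\quad (b,4)\succ(a,3).$$
The subject first chooses her reward for the second state. She then learns the state, and in the first state she chooses between $a$ and $b$. If her initial options are $1$ and $2$, every strategy ending in $b$ is dominated. If they are $3$ and $4$, every strategy ending in $a$ is dominated. The final subtree is the same in both problems, so no subtree perfect method solves both.

Our aim is to find what separates these two cases. We look for a subtree perfect extensive form operator whose strategies are *contained in* $\operatorname{norm}_{\rm opt}$, where the theorem of [9] concerns equality. We call this a *subtree perfect refinement*. Unlike Hammond [7], we do not require it to choose the same gambles in any two trees that offer the same gambles. We prove the following.

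- An arbitrary choice function has a subtree perfect refinement if and only if it contains a choice function with two simple inclusion properties. Under property α, the criterion becomes the existence of compatible *interval orders* (Theorem 7). The characterization of [9] reappears as the case of equality.
- Under property α, linear orders suffice when the observable events are nested, as in a filtration. For every other information structure, there is a choice function with integer rewards that needs all finite interval orders (Theorem 9).
- Translation invariance, property α and the backward mixture property together guarantee a refinement, for rewards in any torsion-free abelian group (Theorem 10).
- Backward induction alone gives no such guarantee, and deciding existence is NP-complete with two states (Theorem 11).

Sections 2 and 3 set up trees and their solutions. Section 4 contains the main theorem, Section 5 treats information structures, and Section 6 treats backward induction. Section 7 discusses normal-extensive form equivalence and earlier work. Proofs not given in the text are in the appendix.

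## 2. Decision Trees

### 2.1. Events and Gambles

Let $\Omega$ be a possibility space and $\mathcal R$ a set of rewards. Both are non-empty and may be infinite. Given a family $\mathcal E$ of non-empty events, a *split* of $A\in\mathcal E$ is a finite partition of $A$ into members of $\mathcal E$, called its *cells*. We call $\mathcal E$ an *information structure* if $\Omega\in\mathcal E$ and each member of $\mathcal E$ is a cell of some split of $\Omega$. We fix such an $\mathcal E$. In [9], $\Omega$ is finite and $\mathcal E$ contains all non-empty events.

A *gamble on $A$* is a function $A\to\mathcal R$. Gambles on disjoint events are joined by $\oplus$, and for sets of gambles we put
$$\textstyle\bigoplus_i\mathcal X_i=\{\bigoplus_i X_i: X_i\in\mathcal X_i\}.$$

### 2.2. Notation

A *tree on $A\in\mathcal E$* is built in finitely many steps by the following rules, which also define its set of gambles.

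- A leaf carrying a gamble $X$ on $A$ is a tree, with $\operatorname{gamb}(T)=\{X\}$.
- Trees $T_1,\dots,T_n$ on $A$ can be joined at a decision node. This gives $T=\bigsqcup_iT_i$, with $\operatorname{gamb}(T)=\bigcup_i\operatorname{gamb}(T_i)$.
- Trees $T_i$ on the cells $A_i$ of a split of $A$ can be joined at a chance node. This gives $T=\bigodot_iA_iT_i$, with $\operatorname{gamb}(T)=\bigoplus_i\operatorname{gamb}(T_i)$.

The children of a node are ordered. The subtree at a node $N$ is $\operatorname{st}_N(T)$. A *flat tree* for a finite set $\mathcal X$ is a decision node with one leaf for each element of $\mathcal X$.

Two conventions differ from [9]. First, as in [7], chance nodes partition the current event, and gambles are defined on that event only. This builds in the conditioning property of [9], which says that gambles agreeing on the current event are treated alike. Secondly, leaves carry gambles. In the setting of [9], such a leaf abbreviates a final chance node, and the proofs are unaffected by writing it out.

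## 3. Solving Decision Trees

### 3.1. Extensive and Normal Form Operators

The terminology here is that of [9]. An *extensive form solution* of $T$ retains a non-empty set of arcs at each decision node and discards the nodes that become unreachable. If one arc is retained at each remaining decision node, it is a *strategy*, or normal form decision. The set of strategies is $\operatorname{nfd}(T)$. Each strategy has one gamble, and these gambles make up $\operatorname{gamb}(T)$.

An *extensive form operator* $\operatorname{ext}$ assigns an extensive form solution to every tree. A *normal form operator* $\operatorname{norm}$ assigns a non-empty set of strategies. They are *subtree perfect* if, respectively,
$$\operatorname{st}_N(\operatorname{ext}(T))=\operatorname{ext}(\operatorname{st}_N(T)),\qquad \operatorname{st}_N(\operatorname{norm}(T))=\operatorname{norm}(\operatorname{st}_N(T))$$
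for every $T$ and every node $N$ occurring in its solution. In the second equation, $\operatorname{st}_N$ is applied to those strategies that contain $N$.

**Lemma 1.** *An extensive form operator is subtree perfect if and only if, at chance and decision roots respectively,*
$$\operatorname{ext}(T)=\bigodot_iA_i\operatorname{ext}(T_i),\qquad \operatorname{ext}(T)=\bigsqcup_{i\in I(T)}\operatorname{ext}(T_i),\tag{1}$$
*for some non-empty index sets $I(T)$. Every assignment of such sets defines a subtree perfect operator.*

*Proof.* Eq. (1) expresses subtree perfectness at the children of the root. It gives subtree perfectness at all nodes by induction on their depth. It also defines $\operatorname{ext}$ recursively from $I$. ∎

We write $\operatorname{sel}(T)=\operatorname{gamb}(\operatorname{ext}(T))$ for the set of selected gambles.

### 3.2. Choice Functions

A *choice function* assigns a non-empty subset $\operatorname{opt}(\mathcal X|A)\subseteq\mathcal X$ to every non-empty finite set $\mathcal X$ of gambles on every $A\in\mathcal E$. Arguments of choice functions are always understood to be such sets. We say that $\operatorname{opt}$ *contains* $\operatorname{opt}'$ if $\operatorname{opt}'(\mathcal X|A)\subseteq\operatorname{opt}(\mathcal X|A)$ for all $\mathcal X$ and $A$.

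For a tree $T$ on $A$, the set $\operatorname{norm}_{\rm opt}(T)$ consists of all strategies whose gamble lies in $\operatorname{opt}(\operatorname{gamb}(T)|A)$.

## 4. Subtree Perfect Refinements

### 4.1. Definition

**Definition 2.** An extensive form operator is a *refinement* of $\operatorname{opt}$ if
$$\operatorname{nfd}(\operatorname{ext}(T))\subseteq\operatorname{norm}_{\rm opt}(T)\quad\text{for every tree }T.$$
The *envelope* of an extensive form operator is the choice function
$$\operatorname{env}(\mathcal X|A)=\bigcup\{\operatorname{sel}(T): T\text{ a tree on }A,\ \operatorname{gamb}(T)=\mathcal X\}.$$

Thus $\operatorname{ext}$ refines $\operatorname{opt}$ exactly when $\operatorname{opt}$ contains its envelope.

Replacing each $I(T)$ by its least element turns a subtree perfect refinement into one that always returns a single strategy. So a subtree perfect refinement exists if and only if some subtree perfect *normal* form operator picks exactly one element of $\operatorname{norm}_{\rm opt}(T)$ for each $T$.

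### 4.2. Necessary and Sufficient Conditions

**Property 1 (Union property).** For all sets $\mathcal X,\mathcal Y$ of gambles on $A$, at least one of $\operatorname{opt}(\mathcal X|A)$ and $\operatorname{opt}(\mathcal Y|A)$ is contained in $\operatorname{opt}(\mathcal X\cup\mathcal Y|A)$.

**Property 2 (Product property).** For every split $(A_i)$ of $A$ and all sets $\mathcal X_i$ of gambles on $A_i$,
$$\textstyle\bigoplus_i\operatorname{opt}(\mathcal X_i|A_i)\subseteq\operatorname{opt}(\bigoplus_i\mathcal X_i\,|A).$$

**Property 3 (Property α [16]).** If $\mathcal Y\subseteq\mathcal X$, then $\operatorname{opt}(\mathcal X|A)\cap\mathcal Y\subseteq\operatorname{opt}(\mathcal Y|A)$.

Property 3 holds whenever optimality means being undominated, and it is necessary for backward induction [9].

A reflexive relation $\succeq$ is an *interval order* if
$$X\succeq Y\text{ and }X'\succeq Y'\quad\Longrightarrow\quad X\succeq Y'\text{ or }X'\succeq Y.\tag{2}$$
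Equivalently, the sets $D(X)=\{Y:X\succeq Y\}$ form a chain under inclusion. An interval order is complete but need not be transitive. By Fishburn's theorem [4], a relation on a finite set is an interval order exactly when there are real intervals $[l_X,r_X]$ with $X\succeq Y\iff r_X\ge l_Y$.

**Definition 3.** Let $\succeq$ be a family of relations $\succeq_A$ on the gambles on $A$, one for each $A\in\mathcal E$.

- It is *compatible* if, for every split $(A_i)$ of any $A$, the relations $X_i\succeq_{A_i}Y_i$ for all $i$ imply $\bigoplus_iX_i\succeq_A\bigoplus_iY_i$.
- It is *strictly compatible* if $X\succeq_BY\iff X\oplus Z\succeq_AY\oplus Z$ whenever $B$ is a cell of a split of $A$ and $Z$ is a gamble on $A\setminus B$.

We put $\max_\succeq(\mathcal X|A)=\{X\in\mathcal X: X\succeq_AY\text{ for all }Y\in\mathcal X\}$.

Strictly compatible total preorders are compatible, as one sees by changing one cell at a time. Compatible linear orders are strictly compatible, by completeness and antisymmetry.

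**Example 4.** Take real rewards and finite $\Omega$. The relations $\min X\ge\min Y$ are compatible total preorders, and in general are not strictly compatible. The relations $\max X\ge\min Y$ are compatible interval orders, and in general are not transitive.

The next two lemmas pass from operators to orders and back.

**Lemma 5.** *Let $\operatorname{ext}$ be subtree perfect. Write $X\succeq_AY$ if some tree $T$ on $A$ has $X\in\operatorname{sel}(T)$ and $Y\in\operatorname{gamb}(T)$. Then $\succeq$ is a compatible family of interval orders. Moreover, if $X\in\max_\succeq(\mathcal X|A)$, then some tree $T$ on $A$ has $X\in\operatorname{sel}(T)$ and $\mathcal X\subseteq\operatorname{gamb}(T)$.*

Given any linear orders $\ge_A$, compatible or not, their *rollback* is the following operator. Working from the leaves, each subtree delivers one gamble. A chance node joins the gambles delivered by its children. A decision node on $A$ retains the first child whose gamble is $\ge_A$-greatest. Rollback is subtree perfect by Lemma 1.

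**Lemma 6.** *If $\succeq$ is a compatible family of interval orders, then $\max_\succeq$ is a choice function satisfying Properties 1, 2 and 3. It is refined by the rollback of some family of linear orders.*

**Theorem 7 (Refinement theorem).** *Let $\operatorname{opt}$ be any choice function on any information structure.*

*(i) It is the envelope of a subtree perfect extensive form operator if and only if it satisfies Properties 1 and 2. Hence it has a subtree perfect refinement if and only if it contains a choice function satisfying Properties 1 and 2.*

*(ii) If it satisfies Property 3, the following are equivalent:*

- *(a) it has a subtree perfect refinement;*
- *(b) it contains $\max_\succeq$ for a compatible family $\succeq$ of interval orders;*
- *(c) it is refined by the rollback of some family of linear orders.*

*Under Property 3, it is itself the envelope of a subtree perfect extensive form operator if and only if (b) holds with equality.*

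*(iii) The operator $\operatorname{norm}_{\rm opt}$ is subtree perfect if and only if $\operatorname{opt}=\max_\succeq$ for a strictly compatible family $\succeq$ of total preorders.*

Part (iii) is the theorem of Huntley and Troffaes, carried over to arbitrary $\Omega$ and $\mathcal E$. Its necessity proof uses their two test trees.

*Proof.* (i) "only if". Let $\operatorname{opt}$ be the envelope of a subtree perfect operator. If Property 1 fails, there are $X\in\operatorname{opt}(\mathcal X|A)$ and $Y\in\operatorname{opt}(\mathcal Y|A)$, neither of which lies in $\operatorname{opt}(\mathcal X\cup\mathcal Y|A)$. Take trees $T$ and $T'$, with gamble sets $\mathcal X$ and $\mathcal Y$, in which $X$ and $Y$ respectively are selected. By Eq. (1), one of them is selected in $T\sqcup T'$, a contradiction.

For Property 2, let $X_i\in\operatorname{opt}(\mathcal X_i|A_i)$, and take trees $T_i$ with gamble sets $\mathcal X_i$ in which $X_i$ is selected. Then $\bigoplus_iX_i$ is selected in $\bigodot_iA_iT_i$.

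"if". For $T=\bigsqcup_iT_i$ on $A$, put
$$I(T)=\{i:\operatorname{opt}(\operatorname{gamb}(T_i)|A)\subseteq\operatorname{opt}(\operatorname{gamb}(T)|A)\}.\tag{3}$$
This set is non-empty, by Property 1 and induction on the number of children. The operator given by Lemma 1 satisfies $\operatorname{sel}(T)\subseteq\operatorname{opt}(\operatorname{gamb}(T)|A)$. This follows by structural induction, using Eq. (3) at decision nodes and Property 2 at chance nodes. Equality holds for flat trees, so the envelope is $\operatorname{opt}$.

(ii) Assume (a), and let $\succeq$ be the family of Lemma 5. If $X\in\max_\succeq(\mathcal X|A)$, that lemma gives a tree $T$ with $\mathcal X\subseteq\operatorname{gamb}(T)$ and
$$X\in\operatorname{sel}(T)\subseteq\operatorname{opt}(\operatorname{gamb}(T)|A).$$
Property 3 yields $X\in\operatorname{opt}(\mathcal X|A)$, which proves (b). Lemma 6 shows that (b) implies (c), and (c) implies (a) because rollback is subtree perfect.

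If $\operatorname{opt}$ is the envelope of the operator just used, then $\max_\succeq$ also contains $\operatorname{opt}$, by the definition of $\succeq$. Conversely, every $\max_\succeq$ as in (b) is such an envelope, by Lemma 6 and (i).

(iii) "only if". Suppose that $\mathcal Y\subseteq\mathcal X$ meets $\operatorname{opt}(\mathcal X|A)$. Join flat trees for $\mathcal Y$ and $\mathcal X$ at a decision node. Subtree perfectness at the root of the first gives
$$\operatorname{opt}(\mathcal Y|A)=\operatorname{opt}(\mathcal X|A)\cap\mathcal Y.$$
By Arrow [1], a choice function on all non-empty finite sets with this property maximizes a total preorder $\succeq_A$.

Next, let $B$ be a cell of a split of $A$. Form a chance node with a flat tree for $\{X,Y\}$ on $B$, and with the restrictions of $Z$ as leaves on the other cells. Subtree perfectness at the flat tree says that $X\succeq_BY$ if and only if $X\oplus Z\succeq_AY\oplus Z$.

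"if". Total preorders are interval orders, so by Lemma 6 and the proof of (i), Eq. (3) defines a subtree perfect refinement. We show by structural induction that it retains every optimal strategy. Leaves are trivial. Otherwise, let $X$ be the gamble of an optimal strategy in $T$.

If the root is a decision node and the strategy enters $T_i$, then $X$ is optimal in $T_i$. By transitivity, every optimal gamble of $T_i$ is optimal in $T$, so $i\in I(T)$.

If the root is a chance node, write $X=\bigoplus_iX_i$. Replacing $X_i$ by any $Y\in\operatorname{gamb}(T_i)$ gives a gamble of $T$, so $X_i\succeq_{A_i}Y$ by strict compatibility. Hence each $X_i$ is optimal in $T_i$.

In both cases the induction hypothesis applies. Therefore $\operatorname{norm}_{\rm opt}(T)=\operatorname{nfd}(\operatorname{ext}(T))$. Since $\operatorname{nfd}$ commutes with restriction to a node, $\operatorname{norm}_{\rm opt}$ is subtree perfect. ∎

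Property 3 cannot be dropped from (ii). Take one state and three rewards, choose cyclically from the pairs, and choose everything from the triple. Properties 1 and 2 hold, so (a) holds. But (b) fails, since a reward with the largest set $D(X)$ would be optimal in both pairs containing it.

## 5. Information Structures

Theorem 7 leaves open whether interval orders are really needed. Perhaps any choice function satisfying (b) contains one to which part (iii) applies. We now find exactly the information structures for which this is always so.

Call $\mathcal E$ *nested* if any two of its members are disjoint or comparable by inclusion. The cells of a filtration of finite partitions form an example. Our negative results use choice functions of the following well-behaved kind.

**Definition 8.** A *dominance choice function* selects the undominated gambles for strict partial orders $\succ_A$ satisfying
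$$X\succ_BY\iff X\oplus Z\succ_AY\oplus Z$$
for all $B\subseteq A$ in $\mathcal E$ and all gambles $Z$ on $A\setminus B$.

These choice functions satisfy Property 3. They also satisfy the mixture property of [9], which reads $\operatorname{opt}(\mathcal X\oplus Z|A)=\operatorname{opt}(\mathcal X|B)\oplus Z$.

**Theorem 9 (Dichotomy theorem).**

*(i) Let $\mathcal E$ be nested. If $\operatorname{opt}$ satisfies Property 3 and has a subtree perfect refinement, then it contains $\max_\ge$ for a compatible family $\ge$ of linear orders. In particular, it contains a single-valued choice function whose induced normal form operator is subtree perfect.*

*(ii) Let $\mathcal E$ not be nested, and let $\mathcal R=\mathbb Z$. There is a dominance choice function that has a subtree perfect refinement and has the following property. Whenever it contains $\max_\succeq$ for a compatible family of interval orders, every finite interval order is isomorphic to a restriction of $\succeq_\Omega$. In particular, it contains no choice function whose induced normal form operator is subtree perfect.*

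So, as soon as two observable events cross, the interval orders in Theorem 7 cannot be replaced by total preorders or by semiorders. Indeed, no finite interval order can be excluded as a suborder.

## 6. Backward Induction

The backward induction method of [9] applies $\operatorname{opt}$ at every node to the strategies that survive in its children. Suppose $\Omega$ is finite and all non-empty events are observable. In our conventions, the backward induction theorem of [9] says that this method always yields $\operatorname{norm}_{\rm opt}$ if and only if three conditions hold. These are Property 3, invariance of the optimal set under deletion of non-optimal gambles, and the following.

**Property 4 (Backward mixture property).** For all $B\subseteq A$ in $\mathcal E$, all sets $\mathcal X$ of gambles on $B$, and all gambles $Z$ on $A\setminus B$,
$$\operatorname{opt}(\mathcal X\oplus Z|A)\subseteq\operatorname{opt}(\mathcal X|B)\oplus Z.$$

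Huntley and Troffaes close by asking whether backward induction has more than a practical justification. One justification would be that it leaves room for subtree perfect behaviour. For translation invariant choice functions, it does.

**Theorem 10.** *Let $\mathcal R$ be a torsion-free abelian group, such as $\mathbb Z$, $\mathbb R$ or $\mathbb R^d$. Suppose that $\operatorname{opt}$ satisfies Properties 3 and 4, and that*
$$\operatorname{opt}(\mathcal X+Z|\Omega)=\operatorname{opt}(\mathcal X|\Omega)+Z$$
*for all $\mathcal X$ and all gambles $Z$ on $\Omega$. Then, for any information structure, $\operatorname{opt}$ contains $\max_\ge$ for a compatible family of translation invariant linear orders. In particular, it has a subtree perfect refinement.*

No convexity, scale invariance or continuity is assumed, and the choice function need not be determined by pairwise comparisons.

Without translation invariance the conclusion fails. In the finite setting above, dominance choice functions satisfy all three conditions for backward induction, and the two-state example of Section 1 is one of them. In fact, much more is true.

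**Theorem 11.** *Let $\Omega$ have two elements, with all non-empty events observable. Given a finite reward set and a dominance choice function, specified by listing its strict partial orders, it is NP-complete to decide whether a subtree perfect refinement exists.*

Hence, unless P = NP, the existential condition in Theorem 7(ii) cannot be replaced by axioms that can be checked in time polynomial in the size of this input.

## 7. Discussion

### 7.1. Normal Form and Extensive Form Equivalence

When $\operatorname{norm}_{\rm opt}$ is subtree perfect, it has an equivalent extensive form operator [9]. Our characterization of refinements covers all normal form operators that have such an equivalent, including all single-valued ones. It does not cover set-valued normal form operators that tie the choices on one chance branch to the choices on another. This restriction matters.

**Proposition 12.** *There is a dominance choice function on two states that has no subtree perfect refinement, although some subtree perfect normal form operator satisfies $\operatorname{norm}(T)\subseteq\operatorname{norm}_{\rm opt}(T)$ for every $T$.*

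Thus the equivalence of the two forms does not survive the passage from equality to inclusion.

### 7.2. Related Work

The closest results are those of Huntley and Troffaes [9, 10] and Hammond [7]. In all of them, the selected gambles depend only on the available gambles and the current event, and total preorders follow. The paper [10] reduces subtree perfectness of $\operatorname{norm}_{\rm opt}$ to two types of tree, and gives examples on restricted trees. Hammond's later study of prerationality [8] asks when behaviour can be explained as avoiding regrettable consequences. It again arrives at complete transitive relations with a strict sure-thing principle. Theorem 7 identifies what remains when the selection may depend on the tree, and Theorem 9(ii) shows that strictly more choice functions can then be accommodated.

The conflict between ignoring past branches and departing from expected utility is discussed by Machina [12], McClennen [13] and Seidenfeld [14]. The goal of constructing undominated strategies by rolling back appears in the work of Jaffray [11]. Theorem 7(ii) shows that, under Property 3, rollback with one ranking per event succeeds whenever any subtree perfect extensive form operator does. That a fixed filtration admits more dynamically consistent preferences is familiar from Epstein and Schneider [3]. Theorem 9 concerns a different question, namely when dependence on the tree can be eliminated.

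Interval orders and their characterization by static choice axioms are classical [4, 5], and we claim no novelty for the static part of Lemma 6. The new point is that subtree perfectness produces these orders, together with compatibility across events. Theorem 10 is related to the representation of coherent choice functions by cones and lexicographic orders [2, 18], which is studied under scale invariance and convexity-type axioms.

## 8. Conclusion

We characterized the choice functions that have a subtree perfect refinement on finite trees. Under property α, the total preorders and strict sure-thing principle of the subtree perfectness theorem give way to interval orders and a one-sided principle. Linear orders can still be recovered for nested information, or under translation invariance and the backward mixture property. In general they cannot.

We have kept act-state independence throughout. We have also not characterized the set-valued normal form operators of Section 7.1.

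## Appendix A. Proofs

We use Tychonoff's theorem, and Szpilrajn's theorem [17] that every partial order extends to a linear order.

### A.1. Proof of Lemma 5

Leaves show that $\succeq_A$ is reflexive. If $T$ witnesses $X\succeq_AY$ and $T'$ witnesses $X'\succeq_AY'$, then $T\sqcup T'$ offers both $Y$ and $Y'$. By Eq. (1), it selects $X$ or $X'$. This proves Eq. (2).

If $T_i$ witnesses $X_i\succeq_{A_i}Y_i$ for each cell of a split, then $\bigodot_iA_iT_i$ witnesses $\bigoplus_iX_i\succeq_A\bigoplus_iY_i$. So the family is compatible.

Finally, let $X\in\max_\succeq(\mathcal X|A)$. For each $Y\in\mathcal X$ take a witness of $X\succeq_AY$, and join these trees at a decision node. The result offers all of $\mathcal X$. It selects $X$ whichever children are retained. ∎

### A.2. Proof of Lemma 6

Write $D_A(X)=\{Y:X\succeq_AY\}$. An element $X$ of $\mathcal X$ belongs to $\max_\succeq(\mathcal X|A)$ exactly when $\mathcal X\subseteq D_A(X)$. By reflexivity, an element of $\mathcal X$ with the largest $D_A(X)$ does so. Hence $\max_\succeq$ is a choice function. Property 3 is immediate, and Property 2 follows from compatibility.

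Let $X$ be optimal in $\mathcal X$ and $Y$ optimal in $\mathcal Y$. The larger of $D_A(X)$ and $D_A(Y)$ contains $\mathcal X\cup\mathcal Y$, so $X$ or $Y$ is optimal in the union. As this holds for every such pair, Property 1 follows.

Define $\ge_A$ by inclusion of the sets $D_A(X)$, breaking ties by any linear order. We claim that the gamble $X$ delivered by rollback in a tree $T$ on $A$ satisfies $\operatorname{gamb}(T)\subseteq D_A(X)$. We use structural induction. At leaves this is reflexivity, and at chance nodes it is compatibility. At a decision node whose children deliver $X_i$, we have $\operatorname{gamb}(T_i)\subseteq D_A(X_i)\subseteq D_A(X)$ for all $i$. ∎

### A.3. Proof of Theorem 9(i)

**Lemma 13.** *If a partial order $M$ is contained in an interval order $\succeq$, then some linear order contains $M$ and is contained in $\succeq$.*

*Proof.* Put $D^*(X)=\bigcap\{D(W):W\,M\,X\}$. These sets form a chain, because they are intersections of subfamilies of a chain. Since $M$ is reflexive and contained in $\succeq$, we have $X\in D^*(X)\subseteq D(X)$. Since $M$ is transitive, $X\,M\,Y$ implies $D^*(X)\supseteq D^*(Y)$.

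Order the elements by inclusion of $D^*$, breaking ties by a linear extension of $M$. The resulting linear order $\ge$ contains $M$. If $X\ge Y$, then $Y\in D^*(Y)\subseteq D^*(X)\subseteq D(X)$. ∎

By Theorem 7(ii), $\operatorname{opt}$ contains $\max_\succeq$ for a compatible family of interval orders. It suffices to find compatible linear orders $\ge_A$ contained in $\succeq_A$.

First let $\mathcal F\subseteq\mathcal E$ be finite. By induction on inclusion, we construct such orders for $A\in\mathcal F$, compatible for all splits lying within $\mathcal F$.

If $A$ has no split into two or more members of $\mathcal F$, apply Lemma 13 with $M$ the equality relation. Otherwise, let $B_1,\dots,B_m$ be the maximal members of $\mathcal F$ properly contained in $A$. They cover $A$, and they are disjoint because $\mathcal E$ is nested. So they form a split. Define $X\,M\,Y$ to mean that $X|_{B_j}\ge_{B_j}Y|_{B_j}$ for all $j$. This is a partial order, contained in $\succeq_A$ by compatibility of $\succeq$. Let $\ge_A$ be given by Lemma 13.

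Consider any split of $A$ into two or more members of $\mathcal F$. Each cell lies in exactly one $B_j$, so the split restricts to a split of every $B_j$. If $X\ge Y$ on each cell, the induction hypothesis gives $X\,M\,Y$, and hence $X\ge_AY$. This completes the finite construction.

Now identify relations with their indicator functions. The families of linear orders $\ge_A$ contained in $\succeq_A$, for $A\in\mathcal E$, form a closed subset of a product of two-point spaces. Compatibility for a given split is a closed condition. Any finitely many of these conditions can be met, using the construction above for the events involved and Lemma 13 for the remaining events. By compactness, all can be met.

The last assertion follows from Theorem 7(iii), since compatible linear orders are strictly compatible. ∎

### A.4. Proof of Theorem 9(ii)

Choose $A,B\in\mathcal E$ and states $\omega_1\in A\setminus B$, $\omega_2\in A\cap B$ and $\omega_3\in B\setminus A$. Call an event *large* if it contains all three. The *profile* of a gamble on a large event is the vector $x\in\mathbb Z^3$ of its values at these states. Put $s(x)=x_1+x_2+x_3$.

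Let $[l_e,r_e]$, for $e\in\mathbb N$, list the intervals with $0<l_e<r_e<1$, $l_e\in\mathbb Q$ and $r_e\in\sqrt2+\mathbb Q$. No left endpoint equals a right endpoint. Every finite interval order is represented by distinct intervals from this list: take a representation inside $(0,1)$ and enlarge its intervals slightly.

*The choice function.* With $h=(20,20,-40)$, put
$$u_e=(0,6,0)+eh,\qquad v_e=(1,3,0)+eh,\qquad w_e=(1,0,1)+eh.$$
Their sums are $6$, $4$ and $2$. Any two of these profiles with different indices differ by at least $14$ in every coordinate. Define $\succ$ on profiles by the following list, in which $e,f\in\mathbb N$ and $(z,z')$ ranges over $(10,11)$ and $(11,10)$:
$$u_e+(0,0,z)\succ v_e+(0,0,z'),\qquad v_e+(z,0,0)\succ w_e+(z',0,0),\tag{4}$$
$$w_e\succ u_f\quad\text{if }r_e>l_f,\tag{5}$$
$$v_f\succ v_e\quad\text{if }r_e<l_f.\tag{6}$$
Only the profiles $v_e$ occur on both sides of $\succ$. They occur only in Eq. (6), which is transitive and irreflexive. So $\succ$ is a strict partial order. Also, any two related profiles differ in all three coordinates.

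On large events, compare gambles by applying $\succ$ to their profiles. On other events, take the empty relation. Two gambles that differ only on an event which is not large are never related, so Definition 8 is satisfied. Let $\operatorname{opt}$ be the resulting dominance choice function.

*A refinement exists.* Write $x\,M\,y$ if
$$0\le x_j-y_j\le s(x)-s(y)\quad\text{for some }j\in\{1,2,3\}.$$
Call the profiles $u_e$ and $v_e$ *exceptional*. Put $\phi(u_e)=l_e$ and $\phi(v_e)=r_e$, and put $\phi(x)=s(x)$ for all other profiles. Let
$$\psi(y)=\inf\{\phi(x):x\,M\,y\}.$$
Since $M$ is reflexive and $x\,M\,y$ implies $s(x)\ge s(y)$, we have $\min\{0,s(y)\}\le\psi(y)\le\phi(y)$.

On a large event, let $X\succeq Y$ mean that the profiles satisfy $\phi(x)\ge\psi(y)$. On any other event, compare the sums of the rewards at those $\omega_j$ which it contains. All these relations are interval orders.

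We check compatibility. For a split of an event that is not large, add the inequalities on the cells. For a split with a large cell, the relation on that cell is already the required one. For a split of a large event with no large cell, some cell contains exactly one of the three states, say $\omega_j$. That cell gives $x_j\ge y_j$, and the other cells together give $s(x)-x_j\ge s(y)-y_j$. So $x\,M\,y$, and hence $\phi(x)\ge\psi(y)$.

Next we compute $\psi$ where it is needed. Exceptional profiles have sum at most $6$, so $\phi(y)=\psi(y)=s(y)$ whenever $s(y)>6$. Now let $y$ be $v_e$ or $w_e$, and let $x\,M\,y$. If $x$ is not exceptional, then $\phi(x)\ge2$. If $x$ is exceptional, then $s(x)-s(y)\le4$, so $x$ must have index $e$. We have $u_e\,M\,v_e$ and $v_e\,M\,w_e$. However, $u_e\,M\,w_e$ fails, because $u_e-w_e=(-1,6,-1)$ has no coordinate in $[0,4]$. Therefore
$$\psi(v_e)=l_e,\qquad \psi(w_e)=r_e.$$

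It follows that $y\succ x$ implies $\phi(x)<\psi(y)$. In Eq. (4), both sums exceed $6$, and $s(y)-s(x)=2+z-z'\ge1$. In Eqs. (5) and (6), the required inequality is the stated condition on the endpoints. So a dominated gamble never belongs to $\max_\succeq$. By Theorem 7(ii), $\operatorname{opt}$ has a subtree perfect refinement.

*Every finite interval order is forced.* Now let $\succeq$ be any compatible family of interval orders such that $\operatorname{opt}$ contains $\max_\succeq$. Identify each profile with the gamble on $\Omega$ that vanishes at all other states. If $y\succ x$, then $x\notin\operatorname{opt}(\{x,y\}|\Omega)$, so $x\succeq_\Omega y$ is false.

The gambles $u_e$ and $v_e$ agree outside $A$, and $A$ is a cell of a split of $\Omega$. Suppose that $v_e|_A\succeq_Au_e|_A$. Compatibility and reflexivity then give
$$v_e+(0,0,z)\succeq_\Omega u_e+(0,0,z)\quad\text{for }z=10,11.$$
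By Eq. (2), we get $v_e+(0,0,z')\succeq_\Omega u_e+(0,0,z)$ for one of the two pairs $(z,z')$, contradicting Eq. (4). Completeness therefore gives $u_e|_A\succeq_Av_e|_A$, and so $u_e\succeq_\Omega v_e$. The same argument, with $B$ and the first coordinate, gives $v_e\succeq_\Omega w_e$.

Suppose that $r_e>l_f$. Applying Eq. (2) to $v_e\succeq_\Omega w_e$ and $u_f\succeq_\Omega v_f$ gives $v_e\succeq_\Omega v_f$ or $u_f\succeq_\Omega w_e$. Eq. (5) excludes the latter. If instead $r_e<l_f$, then Eq. (6) excludes $v_e\succeq_\Omega v_f$. Hence
$$v_e\succeq_\Omega v_f\iff r_e\ge l_f,$$
and every finite interval order occurs. In particular, $\succeq_\Omega$ is not transitive, so the last assertion follows from Theorem 7(iii). ∎

### A.5. Proof of Theorem 10

The gambles on $\Omega$ form a torsion-free abelian group $G$. We seek a set $C\subseteq G\setminus\{0\}$ such that:

1. exactly one of $V$ and $-V$ lies in $C$, for each $V\ne0$;
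2. $V,W\in C$ implies $V+W\in C$;
3. $0\in\operatorname{opt}(\{0\}\cup\mathcal V|\Omega)$ for each finite $\mathcal V\subseteq C$.

Each instance of these conditions concerns the membership in $C$ of finitely many gambles. By compactness, it suffices to satisfy any finite collection of instances.

Let $V_1,\dots,V_m$ be the non-zero gambles occurring in such a collection. They generate a subgroup $H$, which we identify with $\mathbb Z^d\subseteq\mathbb R^d$. The set
$$\mathcal S=H\cap\Big\{\sum_jt_jV_j:t\in[-1,1]^m\Big\}$$
is finite and non-empty. Take $X\in\operatorname{opt}(\mathcal S|\Omega)$. Among its representations $X=\sum_jt_jV_j$ with $t\in[-1,1]^m$, choose one minimizing $\sum_j|t_j|$.

Zero is not a convex combination of the vectors $\operatorname{sign}(t_j)V_j$ with $t_j\ne0$. Otherwise, subtracting a small multiple of that combination would reduce $\sum_j|t_j|$. By strict separation, there is a linear functional $\theta$ on $\mathbb R^d$ with $t_j\theta(V_j)>0$ whenever $t_j\ne0$. After a small perturbation, $\theta$ also vanishes at no non-zero point of $\mathbb Z^d$.

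Put $C=\{V\in H:\theta(V)<0\}$. This satisfies the given instances of conditions 1 and 2. If $V_j\in C$, then $t_j\le0$, so $X+V_j\in\mathcal S$. Hence, for any $\mathcal V\subseteq C\cap\{V_1,\dots,V_m\}$, Property 3 gives
$$X\in\operatorname{opt}(\{X\}\cup(X+\mathcal V)|\Omega).$$
Translating by $-X$ gives the instances of condition 3. So a set $C$ satisfying all three conditions exists.

For gambles on $A$, define $X\ge_AY$ to mean that $Y-X$, extended by zero to $\Omega$, lies in $C\cup\{0\}$. By conditions 1 and 2, these relations are compatible, translation invariant linear orders. If $X$ is $\ge_A$-greatest in $\mathcal X$, then condition 3 and translation invariance give $X\oplus0\in\operatorname{opt}(\mathcal X\oplus0|\Omega)$. Property 4 yields $X\in\operatorname{opt}(\mathcal X|A)$. ∎

### A.6. Proof of Theorem 11

Let $\Omega=\{1,2\}$. The information structure is nested. By Theorems 7(ii) and 9(i), a subtree perfect refinement exists exactly when there are compatible linear orders $\ge_1$, $\ge_2$, $\ge_\Omega$ extending the given strict orders. These form a certificate of polynomial size that can be checked in polynomial time. So the problem is in NP.

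We reduce from satisfiability with three distinct variables in each clause, which is NP-complete [6]. Write the literals as $\pm1,\dots,\pm n$, and let clause $c\in\{1,\dots,m\}$ have literals $\lambda_{c1},\lambda_{c2},\lambda_{c3}$. Take as rewards the integers of absolute value at most $n+m$, and put
$$P_{cj}=(\lambda_{cj},\,c-|\lambda_{cj}|),\qquad Q_{cj}=(-\lambda_{cj},\,c-|\lambda_{cj}|).$$
Let the only dominances on $\Omega$ be $P_{cj}\succ Q_{c,j+1}$, with $j$ taken modulo $3$. Let there be none on single states. The $6m$ gambles are distinct, and related gambles differ in both coordinates. So Definition 8 is satisfied.

Suppose that suitable linear orders exist. Declare $\lambda$ true when $\lambda>_1-\lambda$. If all literals of clause $c$ were false, then on $\Omega$ we would have
$$Q_{c1}>P_{c1}>Q_{c2}>P_{c2}>Q_{c3}>P_{c3}>Q_{c1},$$
which is impossible. So the formula is satisfiable.

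Conversely, take a satisfying assignment, extended arbitrarily to the variables $n+1,\dots,n+m$. Let $\ge_1$ rank rewards by absolute value, placing each true literal above its negation. Let $\ge_2$ be the usual order. Draw an arc from $X$ to $Y$ if $X\succ Y$, or if $X$ is strictly above $Y$ in the product of these two orders.

The level $|x|+y$ of a gamble $(x,y)$ never increases along an arc, so any directed cycle stays at one level. Within a level, the product arcs are $(x,y)\to(-x,y)$ with $x$ true, and they form a matching. At level $c\in\{1,\dots,m\}$, the three dominance arcs of clause $c$ join three of these arcs into a hexagon. Other levels have no dominance arcs. The hexagon is a directed cycle only if $Q_{cj}\to P_{cj}$ for all $j$, that is, only if clause $c$ is false.

So the graph is acyclic, and any linear order extending it serves as $\ge_\Omega$. ∎

### A.7. Proof of Proposition 12

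Take $\Omega=\{1,2\}$, with all non-empty events observable, and $\mathcal R=\{\pm1,\dots,\pm4\}$. Call the following gambles *marked*:
$$(-1,1),\ (2,-1),\ (-2,2),\ (-1,-2),\quad (1,3),\ (3,-3),\ (-3,4),\ (1,-4).$$
Let the only dominances be $W\succ_\Omega-W$ for marked $W$. The level sets of $|x|+10|y|$ are the *blocks* $\{(\pm i,\pm j)\}$, and each block contains at most one marked gamble. Related gambles differ in both coordinates, so Definition 8 is satisfied.

Suppose that a subtree perfect refinement exists, and take compatible linear orders from Theorem 9(i). Let $p_i$ be the statement $i>_1-i$, and let $q_j$ be the statement $j>_2-j$. For each marked $(x,y)$, we need $x>_1-x$ or $y>_2-y$. The eight conditions read
$$p_1\Rightarrow q_1\Rightarrow p_2\Rightarrow q_2\Rightarrow\neg p_1,\qquad \neg p_1\Rightarrow q_3\Rightarrow p_3\Rightarrow q_4\Rightarrow p_1,$$
which is a contradiction.

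We now define $\operatorname{norm}$. On a single state, keep all strategies whose reward has the largest available absolute value. This is subtree perfect by Theorem 7(iii). For a tree on $\Omega$, consider the highest block that meets its set of gambles, and let $W$ be the marked gamble of that block, if there is one. Proceed recursively as follows.

- At a leaf, keep its strategy. At a chance node with one cell, use the child's solution.
- At a decision node, use the solution of one child that meets the highest block. Choose a child offering $W$ if there is one.
- At a chance node with cells $\{1\}$ and $\{2\}$, take all pairs of strategies kept in the two children. If $W$ is available, delete the pairs whose gamble is $-W$.

By induction, all gambles kept lie in the highest block, and $-W$ is not kept when $W$ is available. So every strategy kept is undominated.

A pair is deleted only when both $W$ and $-W$ are available at the chance node. In that case all four gambles of the block are available, so every strategy kept in either child still occurs in a surviving pair. Hence the solution always restricts to the full solution of each child that it reaches. Subtree perfectness follows by induction on the depth of the node. ∎
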